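# Learning in the Multi-Epoch Shuffle Model: The Limits of Privacy Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification by shuffling allows a locally private algorithm, such as noisy SGD, to run for many epochs on the same clients. Each sharper Rényi Differential Privacy (RDP) bound buys more epochs or less noise. We determine how far this can go. We prove that a shuffled adaptive process with $\epsilon_0$-LDP randomizers and a differentially private transcript can be simulated by polynomially many statistical queries, for any fixed $\epsilon_0$ and $\epsilon$. The number of epochs is unrestricted, and nothing is assumed about how privacy is proved. Such processes therefore need $2^{\Omega(d)}$ samples to learn parities. For a small constant $\epsilon$, they need $\tilde\Theta(\sqrt d)$ samples to select among $d$ candidates. The central model needs only $O(d)$ and $O(\log d)$. For arbitrary randomizers, with no local privacy at all, we give a quasi-polynomial simulation. Finally, we show that this barrier disappears if every client keeps one private bit between epochs.

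**Index Terms:** Shuffle Model, Privacy Amplification, Rényi Differential Privacy, Statistical Queries, Lower Bounds

## 1. Introduction

The central and local models of Differential Privacy (DP) differ in what they can learn. A trusted curator can learn parities from $O(d)$ samples [1] and select the best of $d$ candidates from $O(\log d)$ samples [2]. Local Differential Privacy (LDP) is polynomially equivalent to the statistical query (SQ) model [1, 3], and needs exponentially more samples for both tasks.

The shuffle model [4, 5] was proposed to narrow this gap. In its adaptive form, the clients are permuted secretly and then speak one at a time, through randomizers chosen from the earlier messages. Its privacy has been bounded with increasing precision [4, 6, 7, 8]. Chen, Cao and Ge [9] derive a Gaussian approximation of its RDP [10] and compose it over many epochs of shuffled noisy SGD. They observe that a better bound gives a more accurate model.

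These results do not say what a perfect analysis would achieve. Known shuffle lower bounds for parities and selection concern a single round [11, 12]. Amplification, however, permits about $n$ epochs on $n$ clients, and more if most messages say little. Every record is then reused many times, and later questions can depend on the sample itself. Interaction can also be very powerful: two rounds of a more liberal shuffle model emulate any curator [13].

In this work, we characterize what the multi-epoch shuffled adaptive process can learn. Our main result is that, with $\epsilon_0$-LDP randomizers, it is polynomially equivalent to the SQ model (Theorem 2 and Corollary 1). Amplification thus saves at most a polynomial factor over the local model, however tight the analysis. The proof uses a converse to amplification that holds for every process and every dataset (Theorem 1). We then treat arbitrary randomizers (Theorem 3), and show that one bit of client memory restores the power of a curator (Theorem 4). Table 1 summarizes the results.

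| Model | Selection | Parities |
|---|---|---|
| Central [1, 2] | $O(\log d)$ | $O(d)$ |
| One round, robust shuffle [11] | $\Omega(\sqrt d)$ | $\Omega(2^{d/2})$, agnostic |
| This work: $\epsilon_0$-LDP, any $T$, any fixed $\epsilon$ | $d^{\Omega(1)}$ | $2^{\Omega(d)}$ |
| This work: $\epsilon_0$-LDP, any $T$, small fixed $\epsilon$ | $\tilde\Theta(\sqrt d)$ | $\tilde\Theta(2^{d/2})$ |
| This work: arbitrary randomizers, $\delta=2^{-d}$ | | $nT\ge e^{\Omega(d^{1/3})}$ |
| This work: the same, with one bit of memory | | $nT\le \mathrm{poly}(d)$ |

**Table 1.** Number of clients $n$ needed for constant accuracy. $T$ is the number of epochs.

## 2. Preliminaries and Notations

Records lie in a finite domain $\mathcal D$, and each of $n$ clients holds one record. Proofs not given in the text are in the appendix.

**Definition 1 (DP and RDP).** Let $W,W'$ be the output laws of a mechanism on two datasets that differ in one record. The mechanism is $(\epsilon,\delta)$-DP if $W(A)\le e^\epsilon W'(A)+\delta$ for all such pairs and all events $A$. It is $(2,\rho)$-RDP if $\log(1+\chi^2(W\|W'))\le\rho$ for all such pairs.

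**Definition 2 (Shuffled adaptive process).** In each epoch $t\in[T]$, a fresh uniform permutation $\pi_t$ is drawn and kept secret. For the positions $j=1,\dots,n$ in turn, the process publishes
$$z_{t,j}\sim\mathcal R_{t,j}(x_{\pi_t(j)}).$$
The randomizer $\mathcal R_{t,j}$ may depend arbitrarily on all earlier messages. The output is the transcript $z$ of all messages. The process is called $\epsilon_0$-LDP if every $\mathcal R_{t,j}$ is $(\epsilon_0,0)$-DP in its record.

This is the process of [4, 8, 9], repeated for $T$ epochs. It includes shuffled noisy SGD with any model, loss and optimizer. Its clients are *memoryless*: they keep nothing between epochs except their records. For a distribution $P$ on $\mathcal D$, we write $\mathcal A(P)$ for the law of the transcript when the records are drawn independently from $P$.

**Definition 3 (Statistical queries).** An SQ algorithm with tolerance $\tau$ adaptively submits functions $f:\mathcal D\to[-1,1]$ and receives arbitrary values within $\tau$ of $\mathbb E_Pf$.

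**Definition 4 (Linear process).** A process $\mathcal A$ is *$(B,\eta)$-linear* if, for every distribution $U$, there is a map $\psi$ from $\mathcal D$ into the Euclidean ball of radius $B$ such that
$$d_{TV}(\mathcal A(P),\mathcal A(U))\le\eta+\|\mathbb E_P\psi-\mathbb E_U\psi\|^2\quad\text{for all }P.$$

In words, one mean vector, fixed before $P$ is known, detects every departure from $U$ that the adaptive process can detect. This property implies an SQ simulation by the multiplicative weights method, as in [14, 15].

**Proposition 1.** Fix $\eta\in(0,1)$ and let $\mathcal A$ be $(B,\eta)$-linear with $B\ge1$. There is an SQ algorithm with $\tilde O(B^2\log|\mathcal D|)$ queries of tolerance $\tilde\Omega(1/B)$ whose output is within total variation $3\eta$ of $\mathcal A(P)$, for every $P$.

The simulation is efficient in queries, but not necessarily in running time.

Throughout, $\epsilon_0,\epsilon>0$ and $\eta\in(0,1)$ are fixed, and $\gamma=e^{-\epsilon_0}$. The positive constants $c,C$ depend only on $\epsilon_0$ and may change from line to line. The notation $O(\cdot)$ and the phrase "$n$ large" may also depend on $\epsilon$ and $\eta$, but never on $T$ or $\mathcal D$.

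We fix a reference record $x_0\in\mathcal D$. Once a client $i$ and all other records are fixed, $W_x$ denotes the law of the process when $x_i=x$. We write $W_0=W_{x_0}$, with expectation $\mathbb E_0$.

## 3. The Power of the Shuffled Adaptive Process

### 3.1 A Converse to Privacy Amplification

For an $\epsilon_0$-LDP process, define
$$\omega_{t,j}=\mathcal R_{t,j}(x_0),\qquad u_{t,j}(x)=\frac{d\mathcal R_{t,j}(x)}{d\omega_{t,j}}(z_{t,j})-1,\qquad S(x)=\frac1{n^2}\sum_{t,j}u_{t,j}(x)^2 .$$
The quantity $S(x)$ is an individual privacy cost in the spirit of [16]. It can be computed from the transcript alone.

**Theorem 1.** Let $\mathcal A$ be an $\epsilon_0$-LDP shuffled adaptive process.

1. If $T=1$, then for every client, all values of the other records and every $x$,
$$c\,\mathbb E_0S(x)\le\chi^2(W_x\|W_0)\le C\,\mathbb E_0S(x).$$
2. Let $T$ be arbitrary and $n$ large, and suppose that $\mathcal A$ is $(\epsilon,\delta)$-DP. Then on every dataset, for every $x$ and $a\ge0$,
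$$\mathbb P(S(x)>a)=O(e^{-\kappa a}+\delta),\qquad \kappa=\frac{c\,e^{-4\epsilon}}{(e^{2\epsilon}-1)^2}.$$

The upper bound in part 1 is the familiar amplification effect. The lower bound says that no adaptive strategy and no dataset can improve on it by more than a constant. Part 2 shows that a private process respects this budget even if it was never designed to.

### 3.2 Simulation by Statistical Queries

**Theorem 2 (Main theorem).** Fix $\epsilon_0,\epsilon,\eta$. There is $c'>0$ such that the following holds for $n$ large, $\delta\le c'/n$ and every $T$. Every $\epsilon_0$-LDP shuffled adaptive process that is $(\epsilon,\delta)$-DP is $(B,\eta)$-linear with $B=n^{O(1)}$. Moreover, $B=O(n)$ if $\epsilon$ is at most a constant $\epsilon_*(\epsilon_0)>0$, or if $T=O(n)$.

**Corollary 1.** The whole transcript of such a process can be simulated, to within $3\eta$, by $\mathrm{poly}(n,\log|\mathcal D|)$ statistical queries of tolerance $1/\mathrm{poly}(n)$. When $B=O(n)$, it takes $\tilde O(n^2\log|\mathcal D|)$ queries of tolerance $\tilde\Omega(1/n)$.

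Conversely, one epoch answers $k$ adaptive statistical queries with $O(k\tau^{-2}\log(2k))$ clients, by randomized response on disjoint blocks of positions [1]. For records of polynomial length, the two models are therefore polynomially equivalent.

To prove Theorem 2, we replace samples from $U$ by samples from $P$ one at a time, as in [11]. The difficulty is that the samples already replaced can steer later questions towards $P$. We need a public test that detects when one more replacement would matter, but this depends on the hidden records.

We therefore publish a random half of the positions occupied by the privacy blanket [6], and use them to estimate a client's likelihood function. Publishing these positions changes the very function being estimated. A harmonic-mean inequality shows that the estimate controls the changed function too, and this inequality multiplies over epochs without loss.

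### 3.3 Arbitrary Randomizers and Client Memory

We next drop local privacy altogether. In this subsection a randomizer may also depend on the index of the client who runs it.

**Theorem 3.** Let $\mathcal A$ be a shuffled adaptive process with arbitrary randomizers, and let $N=nT\ge2$.

1. Suppose that epoch $t$ is $(2,\rho_t)$-RDP given any earlier transcript, and that $\sum_t\rho_t\le\log N$. Then $\mathcal A$ is $(\exp(O(\log^2N)),\eta)$-linear.
2. Suppose that $\mathcal A$ is $(\epsilon,\delta)$-DP with $\delta\le\exp(-C'\log^3N)$, for a suitable $C'=C'(\epsilon,\eta)$. Then $\mathcal A$ is $(\exp(O(\log^3N)),\eta)$-linear.

Part 1 applies to any per-epoch RDP analysis followed by composition, with no constraint on $\epsilon_0$. Part 2 does not even assume composition. What cannot be dropped is that clients are memoryless.

**Theorem 4.** Let each client keep one private bit, which it may read and overwrite when it speaks. Let $\mathcal M$ be a mechanism computed by a Boolean circuit of size $s$ from the records and from fair coins. For every $k\ge1$, there is a process with $O(s)$ clients and $O(s(k+\log s))$ epochs that computes $\mathcal M$ on the records of its first clients and reveals nothing else. Precisely, on every dataset its transcript is within total variation $2^{-k}$ of a fixed randomized post-processing of the output of $\mathcal M$, from which that output can be read.

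If $\mathcal M$ is $(\epsilon,\delta)$-DP, this transcript is $(\epsilon,\delta+(1+e^\epsilon)2^{-k})$-DP. As everywhere in this paper, privacy is against an observer of the transcript.

### 3.4 Comparison with Earlier Bounds

Cheu and Ullman [11] prove the bounds in Table 1 for one round of a multi-message protocol that stays private when clients drop out. Chen et al. [12] remove that robustness condition, but their one-round bounds weaken as the number of messages grows. Theorem 2 allows any number of adaptive epochs on the same records and has no robustness condition.

The closest work on data reuse is by Asi et al. [17]. They prove a selection lower bound for arbitrarily many adaptive linear queries, answered with Gaussian noise under a prescribed Rényi budget. In our setting neither the noise distribution nor a budget is prescribed, and the conclusion covers every statistical problem.

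On the positive side, clients who send many correlated messages can emulate a curator [13, 18]. Theorem 4 belongs to this line of work. Its proof adapts anonymous key exchange [19] and precomputed multiplication [20] to a single bit of memory, which matches Theorem 3.

## 4. Applications

In *$\alpha$-selection*, records lie in $\{\pm1\}^d$, and the goal is to output a coordinate whose mean is within $\alpha\le1/2$ of the largest. In *parity learning*, a record is a uniform point of $\{\pm1\}^d$ labelled by an unknown parity, and the goal is a hypothesis with error below $1/4$. We take $d\ge2$ and require success probability $0.9$.

**Corollary 2.** Consider $\epsilon_0$-LDP shuffled adaptive processes that are $(\epsilon,\delta)$-DP with $\delta\le c'/n$, with any number of epochs.

1. Selection needs $n\ge(\sqrt d/\alpha)^{\Omega(1)}$, and parity learning needs $n\ge2^{\Omega(d)}$, up to constant factors.
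2. If $\epsilon\le\epsilon_*$ or $T=O(n)$, the bounds are $\Omega(\sqrt d/\alpha)$ and $\Omega(2^{d/2})$. For constant $\alpha$ and inverse-polynomial $\delta$, both are tight up to logarithmic factors.

With arbitrary randomizers, parity learning needs $nT\ge e^{\Omega(\sqrt d)}$ under part 1 of Theorem 3, and $nT\ge e^{\Omega(d^{1/3})}$ under part 2.

*Proof.* Let $U$ be uniform and $P_v=(1+2\alpha\phi_v)U$ for $v\in V$. For selection, the $\phi_v$ are the $d$ coordinates. For parities, $\alpha=1/2$, and the $\phi_v$ are the $2^d$ products of the label with a parity. In both cases the $\phi_v$ are orthonormal under $U$, and each output is correct for at most one $P_v$.

By Definition 4 and Bessel's inequality, the success probability averaged over $v$ is at most
$$\frac1{|V|}+\eta+\frac{4\alpha^2}{|V|}\sum_v\|\mathbb E_U\phi_v\psi\|^2\le\frac{1+4\alpha^2B^2}{|V|}+\eta .$$
Taking $\eta=0.1$ gives $B=\Omega(\sqrt{|V|}/\alpha)$, and we apply Theorems 2 and 3. The average success probability is also at most $(1+2\alpha)^n/|V|$. So $n$ is large whenever $\sqrt{|V|}/\alpha$ is, as Theorem 2 requires.

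For tightness, let each message consist of a uniform $v$ and a randomized response to $\phi_v(x)$. An epoch has RDP $O(\lambda/n)$ at order $\lambda$ [4], so $T=\Theta(n/\log(1/\delta))$ epochs are $(\epsilon,\delta)$-DP. By Bernstein's inequality, all $|V|$ means are estimated within $\alpha/2$ once $n$ is a large multiple of $\alpha^{-1}\sqrt{|V|\log|V|\log(1/\delta)}+\alpha^{-2}\log|V|$. ∎

Parities have a private central learner that runs in polynomial time [1]. Theorem 4 turns it into a process with one bit of memory, $nT=\mathrm{poly}(d)$ and $\delta=2^{-d}$. This is the last row of Table 1.

## 5. Conclusion

For every fixed $\epsilon_0$, a private shuffled adaptive process learns what statistical queries learn, up to polynomial factors. Neither more epochs nor a sharper amplification theorem can change this. For arbitrary randomizers our simulation is only quasi-polynomial in $nT$, and whether it can be made polynomial remains open. In that general setting, one bit of client memory already gives the power of a curator.

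## A. Appendix

We first collect the tools. For a signed measure $\mu$ and a function $f$ on $\mathcal D$, write $\mu f=\sum_x\mu(x)f(x)$. For a positive semidefinite (PSD) matrix $K$ indexed by $\mathcal D$, write $K[\mu]=\mu^\top K\mu$. The entrywise product of matrices is denoted by $\circ$.

**Lemma A.1 (Hybrid argument).** Extend the transcript by any additional outputs. Suppose that for every $U$ there is a PSD matrix $\hat K$, determined by the extended transcript, with two properties.

- When the records are drawn from $U$, we have $\mathbb E\hat K(x,x)\le M$ for all $x$.
- Let $P$ be any distribution, $\mu=P-U$ and $G=\{\hat K[\mu]\le\tau^2\}$. For every client, all other records and every event $A\subseteq G$ of the extended transcript, $|\sum_x\mu(x)W_x(A)|\le\eta/n$.

Then the process is $(\sqrt M/\tau,\eta)$-linear.

*Proof.* Let $\bar K$ be the mean of $\hat K$ under $U$. Switching the records from $U$ to $P$ one at a time gives, for any event $A$,
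$$\mathbb P_U(A)\le\mathbb P_U(A\cap G)+\mathbb P_U(G^c)\le\mathbb P_P(A)+\eta+\bar K[\mu]/\tau^2 .$$
Choose $\psi$ with Gram matrix $\bar K/\tau^2$. It does not depend on $P$. ∎

For a random variable $Y\ge0$, let $\mathsf H(Y)=1/\mathbb E[1/Y]$ be its harmonic mean. The next lemma tensorizes in the same way as reverse hypercontractive inequalities [21].

**Lemma A.2.** Let $(\ell_t,\hat K_t)$, $t\in[T]$, be independent pairs, each consisting of a random function and a random PSD matrix. Let $K_t$ be fixed PSD matrices such that
$$\mathbb E(\nu\ell_t)^2\le K_t[\nu]\le\mathsf H(\hat K_t[\nu])\quad\text{for all signed measures }\nu.\tag{1}$$
Put $L=\prod_t\ell_t$ and $\hat K=\hat K_1\circ\dots\circ\hat K_T$. Then for all $\mu$ and $\tau>0$,
$$\mathbb E\big[|\mu L|\,\mathbf 1\{\hat K[\mu]\le\tau^2\}\big]\le\tau .$$

*Proof.* By Cauchy–Schwarz, $\mathsf H(Y)=\inf\{\mathbb E[YZ^2]:\mathbb EZ=1\}$, so $\mathsf H$ is superadditive. If $\Sigma=\sum_lw_lw_l^\top$ is a fixed PSD matrix, then $(K\circ\Sigma)[\mu]=\sum_lK[w_l\mu]$. Hence (1) remains true when $\ell_t\ell_t^\top$, $K_t$ and $\hat K_t$ are all multiplied entrywise by $\Sigma$.

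Now replace one factor at a time, conditioning on the others. With $K=K_1\circ\dots\circ K_T$, this gives
$$\mathbb E(\mu L)^2\le K[\mu]\le\mathsf H(\hat K[\mu]).$$
If $K[\mu]=0$, we are done. Otherwise Markov's inequality gives $\mathbb P(\hat K[\mu]\le\tau^2)\le\tau^2/K[\mu]$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma A.3.** Let $\mathbb E\zeta=0$, $\mathbb E\zeta^2\le v$, $\mathbb E\zeta^4\le4v^2$ and $w>4v$. Then for every real $a$,
$$\mathsf H\big((a+\zeta)^2+w\big)\ge a^2+w-4v .$$

*Proof.* Put $A=a^2+w$, $y=a+\zeta$ and $\Delta=\zeta(2y-\zeta)$, so that $A+\Delta=y^2+w$ and $\mathbb E\Delta=\mathbb E\zeta^2$. By Cauchy–Schwarz, $\Delta^2\le\zeta^2(4+\zeta^2/w)(y^2+w)$. Therefore
$$\mathbb E\frac1{A+\Delta}=\frac1A-\frac{\mathbb E\Delta}{A^2}+\frac1{A^2}\mathbb E\frac{\Delta^2}{A+\Delta}\le\frac1A+\frac{3v+4v^2/w}{A^2}\le\frac1{A-4v}.\qquad∎$$

**Lemma A.4.** Let $\pi$ be a random bijection from $n$ positions to $n$ clients, with probability proportional to $\prod_jw(j,\pi(j))$. Assume $0<w(j,i)\le e^{\epsilon_0}w(j,i')$ for all $j,i,i'$. Then:

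1. $\gamma^2/n\le\mathbb P(\pi(j)=i)\le1/(\gamma^2n)$.
2. For $l\ne j$, conditioning on $\pi(l)=i$ changes the law of $\pi(j)$ by at most $C/n$ in total variation.

*Proof.* Exchanging two clients changes the weight by a factor of at most $\gamma^{-2}$. This proves part 1, which also applies to the smaller problem left after fixing some pairs.

For part 2, we couple the laws given $\pi(l)=i$ and given $\pi(l')=i$, where $l'\notin\{l,j\}$. The two remaining matching problems differ in one vertex. In each of them, reveal the partner of the vertex that the other lacks. The two partners lie in the same set, so by part 1 they can be made equal with probability at least $\gamma^2$. If they are equal, the remaining problems coincide and we couple them identically. Otherwise the remaining problems again differ in one vertex, and we repeat.

The two values of $\pi(j)$ can differ only if $j$ is revealed as a partner. This has probability at most
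$$\sum_{g=1}^{n-1}(1-\gamma^2)^{g-1}\frac{2}{\gamma^2(n-g)}\le\frac Cn .$$
Finally, average over the position $l'$ of client $i$. The excluded value $l'=j$ has probability at most $C/n$. ∎

**Fact A.1.** Let a process be $(\epsilon,\delta)$-DP, and let $L_t$ be the likelihood ratio of $W_x$ to $W_0$ on the first $t$ epochs. The event that some $L_t$ lies outside $[e^{-2\epsilon},e^{2\epsilon}]$ has probability $O(\delta)$ under both laws.

*Proof.* Let $A_+$ and $A_-$ be the events that the first exit is upward and downward, respectively. Then
$$e^{2\epsilon}W_0(A_+)\le W_x(A_+)\le e^\epsilon W_0(A_+)+\delta,\qquad W_0(A_-)\le e^\epsilon W_x(A_-)+\delta\le e^{-\epsilon}W_0(A_-)+\delta .$$
This proves the claim for $W_0$, and DP transfers it to $W_x$. ∎

### A.1 Proof of Proposition 1

Put $\Delta=\sqrt\eta$. Choose $R=O(B\sqrt{\log 2B})$ so that $\mathbb E(|Z|-R)_+\le\Delta/32$ for $Z\sim N(0,B^2)$, and set $\tau=\Delta/(16R)$.

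The algorithm maintains a distribution $U$, initially uniform, together with its map $\psi$. It draws a standard Gaussian vector $g$, clips $\langle g,\psi\rangle/R$ to $[-1,1]$, and submits the resulting function $f$. Write $\mu=P-U$.

If the answer differs from $\mathbb E_Uf$ by at least $3\tau$, then $\mu f\ge2\tau$ after a known change of sign. The algorithm then replaces $U$ by the normalization of $Ue^{\tau f}$. By Hoeffding's lemma, this lowers $\mathrm{KL}(P\|U)$ by at least $\tau^2$. So there are at most $k=\tau^{-2}\log|\mathcal D|$ updates. After $O(\log((k+1)/\eta))$ consecutive draws without an update, the algorithm outputs a sample of $\mathcal A(U)$.

Suppose $\|\mu\psi\|>\Delta$. Then $|\langle g,\mu\psi\rangle|\ge\Delta/2$ with probability at least $0.6$. By Markov's inequality, clipping changes this value by more than $\Delta/4$ with probability at most $1/4$. So with probability at least $1/3$ we have $|\mu f|\ge4\tau$, which forces an update.

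Hence, except with probability $\eta$, the final $U$ satisfies $\|\mu\psi\|\le\Delta$. In that case $d_{TV}(\mathcal A(P),\mathcal A(U))\le2\eta$. ∎

### A.2 Proof of Theorem 1

**Part 1.** Drop the epoch index and write $u_j=u_j(x)$. Let $J$ be the position of client $i$, and put $p_j(l)=W_0(J=l\mid z_1,\dots,z_j)$. The likelihood ratio of the first $j$ messages is
$$1+\sum_{l\le j}p_j(l)u_l .$$
This is a $W_0$-martingale. If $\Delta_j$ denotes its $j$-th increment, then $\chi^2(W_x\|W_0)=\sum_j\mathbb E_0\Delta_j^2$.

Given any prefix of the transcript, the posterior law of $\pi$ has the form in Lemma A.4, with constant weights at the unobserved positions. Hence $c/n\le p_j(l)\le C/n$. For $l<j$, Bayes' rule gives
$$\frac{p_j(l)}{p_{j-1}(l)}=\frac{\sum_{i'}W_0(\pi(j)=i'\mid J=l,z_{<j})\,(1+u_j(x_{i'}))}{\sum_{i'}W_0(\pi(j)=i'\mid z_{<j})\,(1+u_j(x_{i'}))}.$$
By part 2 of Lemma A.4, this ratio is within $C/n$ of $1$. So on every path,
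$$|\Delta_j-p_j(j)u_j|\le\frac C{n^2}\sum_{l<j}|u_l| .$$

By Cauchy–Schwarz, this implies both
$$\sum_j\Delta_j^2\le \frac C{n^2}\sum_ju_j^2\qquad\text{and}\qquad u_j^2\le Cn^2\Delta_j^2+\frac Cn\sum_{l<j}u_l^2 .$$
Iterating the second inequality gives $\sum_ju_j^2\le(1+C/n)^n\,Cn^2\sum_j\Delta_j^2$. Taking expectations proves part 1.

**Part 2.** Fix $x$ and write $S=S(x)=\sum_tS_t$, where $S_t$ is the contribution of epoch $t$. Let $b_t$ be the conditional mean of $S_t$ given the earlier epochs, and put $b=\sum_tb_t$. Since $0\le S_t\le C/n$, successive conditioning gives, on any dataset, for fixed $\lambda>0$ and large $n$,
$$\mathbb Ee^{\lambda(S-2b)}\le1,\qquad\mathbb Ee^{\lambda(b-2S)}\le1.\tag{2}$$

We first work under $W_0$. Let $L_t$ be as in Fact A.1, let $\chi_t$ be the conditional variance of $L_t/L_{t-1}$, and put $V_t=\chi_1+\dots+\chi_t$. Part 1 gives $b\le CV_T$. Local privacy gives $L_t/L_{t-1}\le e^{\epsilon_0}$, so $\chi_t\le C$. Set
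$$A=2(e^{2\epsilon}-1)^2,\qquad \lambda_0=e^{-4\epsilon}/A,\qquad f(y)=A-(y-1)^2 .$$
While $L_{t-1}\in[e^{-2\epsilon},e^{2\epsilon}]$, we have $A/2\le f(L_{t-1})\le A$, and
$$\mathbb E_0[f(L_t)\mid\text{past}]=f(L_{t-1})-L_{t-1}^2\chi_t\le f(L_{t-1})e^{-\lambda_0\chi_t}.$$

Stop when $L_t$ leaves this interval, when $V_t>a$, or at time $T$. Up to that time, $f(L_t)e^{\lambda_0V_t}$ is a supermartingale. On the exit event, which has probability $O(\delta)$, its stopped value is at least $-O(e^{\lambda_0a})$. Therefore
$$A\ge\tfrac A2e^{\lambda_0a}\,W_0(V_T>a,\text{ no exit})-O(\delta e^{\lambda_0a}).$$
It follows that $W_0(V_T>a)\le2e^{-\lambda_0a}+O(\delta)$.

If $S>a$, then $b>a/4$ or $S-2b>a/2$. With (2), this gives $W_0(S>a)\le3e^{-c\lambda_0a}+O(\delta)$. Every dataset is a neighbour of one that contains $x_0$, and $S$ is a function of the transcript. So DP transfers the bound to every dataset. ∎

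### A.3 Proof of Theorem 2

**Step 1: Publishing half of the blanket.** Give each position of each epoch an independent tag. It is *flagged* with probability $\gamma/2$, *hidden* with probability $\gamma/2$, and *active* otherwise. Flagged and hidden positions send a sample of $\omega_{t,j}$. An active position holding record $x$ sends a sample of $(\mathcal R_{t,j}(x)-\gamma\omega_{t,j})/(1-\gamma)$. This leaves the law of $z$ unchanged.

We extend the transcript by the sets $F_t$ of flagged positions. The randomizers do not see these sets. We omit the index $t$ when working within one epoch. For a nonempty set $I$ of positions, let $\bar u_I$ be the average of the functions $u_j$ over $j\in I$. With $k=|F|$, define
$$\hat K_t=(1+\bar u_F)(1+\bar u_F)^\top+\frac6{\gamma^2k^2}\sum_{j=1}^nu_ju_j^\top\quad\text{if }k\ge1,$$
and let $\hat K_t$ be the all-ones matrix if $k=0$. Put $\hat K=\hat K_1\circ\dots\circ\hat K_T$. This matrix depends only on the extended transcript.

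**Step 2: The likelihood of one record.** Fix a client $i$ and the other records. Let $\Gamma$ list, for every epoch, the active clients other than $i$ and their positions. Its law does not depend on $x_i$. Let $I$ be the set of remaining positions of an epoch, and $m=|I|\ge1$. For $j\in I$, put $\sigma_j=-1$ if $j$ is flagged and $\sigma_j=1$ otherwise.

Given $\Gamma$, let $Q$ be the law under which the signs are independent and fair, every position in $I$ sends a sample of $\omega_{t,j}$, and the other positions behave as before. Under $Q$ the signs are independent of $z$.

Under $W_x$, given $\Gamma$, the position $j$ of client $i$ is uniform on $I$, independently across epochs. Relative to $Q$, this position contributes the density $\gamma$ if it is flagged, and $2(1+u_j(x))-\gamma$ if it is not. Averaging over $j$, the density of $(F,z)$ is a product over epochs of the factors
$$q+\frac1m\sum_{j\in I}(1+\sigma_j)u_j(x),\qquad\text{where }q=1+\frac{1-\gamma}m\sum_{j\in I}\sigma_j\ge\gamma .$$

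This has two consequences. First, the likelihood ratio of $W_x$ to $W_0$ on $(\Gamma,F,z)$ is
$$L(x)=\prod_t\ell_t(x),\qquad\ell_t=1+\frac1{mq}\sum_{j\in I}(1+\sigma_j)u_j .$$
Second, under $W_0$ and given $(\Gamma,z)$, the sign vectors of different epochs are independent, with probabilities $2^{-m}q$. In particular, given also $k$, the set $F$ is a uniform $k$-subset of $I$.

**Step 3: The estimate controls the likelihood.** Work under $W_0$, given $(\Gamma,z)$. Fix a signed measure $\nu$ and put $h^2=\sum_{j=1}^n(\nu u_j)^2$. We have
$$\ell_t-(1+\bar u_I)=\frac1{mq}\sum_{j\in I}\sigma_j\big(u_j-(1-\gamma)\bar u_I\big).$$
Summing against the weights $2^{-m}q$ shows that $\mathbb E\ell_t=1+\bar u_I$. Since $q\ge\gamma$ and $\sum_{j\in I}(\nu u_j-(1-\gamma)\nu\bar u_I)^2\le h^2$, it also shows that $\mathrm{Var}(\nu\ell_t)\le h^2/(\gamma m^2)$.

The case $k=0$ needs a small correction. It has probability $p=2^{-m}(2-\gamma)\le1-\gamma/2$, and then $\ell_t=1+2\bar u_I/(2-\gamma)$. Define
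$$\tilde\ell_t=\begin{cases}1,&k=0,\\ \ell_t+\dfrac{\gamma2^{-m}}{1-p}\,\bar u_I,&k\ge1,\end{cases}\qquad\quad\tilde L=\prod_t\tilde\ell_t .$$

Condition further on which epochs have $k=0$. The epochs remain independent, and those with $k=0$ satisfy (1) trivially. In the other epochs, $\tilde\ell_t$ has mean $1+\bar u_I$, and $\mathrm{Var}(\nu\tilde\ell_t)\le2h^2/(\gamma^2m^2)$. So the left inequality of (1) holds for $\tilde\ell_t$ with
$$K_t=(1+\bar u_I)(1+\bar u_I)^\top+\frac2{\gamma^2m^2}\sum_{j=1}^nu_ju_j^\top .$$

For the right inequality we may assume $h>0$. Fix $k\ge1$ and let $\zeta=\nu\bar u_F-\nu\bar u_I$, which has mean zero. The mean of a convex function of a sample sum does not decrease when we sample with replacement instead [22, Theorem 4]. Hence
$$\mathbb E\zeta^2\le\frac{h^2}{km}\le\frac{h^2}{k^2},\qquad\mathbb E\zeta^4\le\frac{h^4}{k^3m}+\frac{3h^4}{k^2m^2}\le\frac{4h^4}{k^4}.$$
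Apply Lemma A.3 with $v=h^2/k^2$ and $w=6v/\gamma^2$. As $w-4v\ge2h^2/(\gamma^2m^2)$, it gives $\mathbb E[1/\hat K_t[\nu]\mid k]\le1/K_t[\nu]$. Averaging over $k\ge1$ proves (1).

Lemma A.2 now shows that, for every signed measure $\mu_z$ determined by $z$,
$$\mathbb E_0\big[|\mu_z\tilde L|\,\mathbf 1\{\hat K[\mu_z]\le\tau^2\}\big]\le\tau.\tag{3}$$

**Step 4: Moments of one epoch.** Fix $x$, and let $S$, $b_t$ and $b$ be as in Section A.2. Expectations in this step are conditional on the earlier epochs. We use two observations.

- Given the permutation and the tags, the values $u_j(x)$ at positions that sample from $\omega_{t,j}$ are martingale differences. So for coefficients $a_j$ supported on those positions and determined by the permutation and tags, $\sum_ja_ju_j(x)$ has mean zero and second moment $\mathbb E\sum_ja_j^2u_j(x)^2$.
- Given the permutation and the messages, position $j$ is flagged independently with probability $\gamma/(2+2u_j(x_{\pi(j)}))\ge\gamma^2/2$. So the conditional mean of $\max(k,1)^{-r}$ is at most $Cn^{-r}$ for $r=2,4$, and that of $2^{-k}$ is at most $e^{-cn}$.

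Since $|u_j(x)|\le C$, for $k\ge1$ we have
$$\hat K_t(x,x)^2\le1+4\bar u_F(x)+C\bar u_F(x)^2+C(k^{-2}+nk^{-4})\sum_ju_j(x)^2 .$$
The two observations give, on every dataset,
$$\mathbb E\hat K_t(x,x)^2\le1+Cb_t.\tag{4}$$

Under $W_0$, all positions in $I$ sample from $\omega_{t,j}$. The coefficients of $\ell_t-1$ are at most $C/\max(k,1)$ in absolute value, and those of $\ell_t-\tilde\ell_t$ are at most $C2^{-k}$. With $\theta=n^2e^{-cn}$, both functions therefore have mean zero at $x$, and
$$\mathbb E_0(\ell_t(x)-1)^2\le Cb_t,\qquad\mathbb E_0(\ell_t(x)-\tilde\ell_t(x))^2\le C\theta b_t .$$
Let $L_t$ and $\tilde L_t$ now denote the partial products of $L$ and $\tilde L$ at $x$. We have $L_t-\tilde L_t=(L_{t-1}-\tilde L_{t-1})\tilde\ell_t+L_{t-1}(\ell_t-\tilde\ell_t)$. Hence $Y_t=(L_t-\tilde L_t)^2+\theta L_t^2$ satisfies
$$\mathbb E_0Y_t\le(1+Cb_t)Y_{t-1}.\tag{5}$$

**Step 5: All epochs.** Let $C_1=C_1(\epsilon_0)$ bound the constants in (4) and (5). With $\kappa$ from Theorem 1, put
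$$\rho=\frac2\kappa\log n,\qquad M^4=\sup\mathbb E\big[e^{4C_1S(x)}\mathbf 1\{S(x)\le\rho\}\big],$$
where the supremum is over datasets and $x$. Always $M=n^{O(1)}$. If $\epsilon$ is so small that $\kappa\ge8C_1$, integrating the tail bound of Theorem 1 gives $M^4=O(1+\delta n)=O(1)$. If $T=O(n)$, then $S(x)=O(1)$, and again $M=O(1)$.

Let $Y_t\ge0$ be any adapted sequence with $\mathbb E[Y_t\mid\text{past}]\le(1+C_1b_t)Y_{t-1}$. Then $\mathbb E[Y_Te^{-C_1b}]\le Y_0$. Write
$$\sqrt{Y_T}=\big(Y_Te^{-C_1b}\big)^{1/2}\big(e^{2C_1(b-2S)}\big)^{1/4}\big(e^{4C_1S}\big)^{1/4}.$$
Hölder's inequality and (2) give $\mathbb E[\sqrt{Y_T}\,\mathbf 1\{S\le\rho\}]\le M\sqrt{Y_0}$. Applying this with (4) and (5) yields
$$\mathbb E\big[\hat K(x,x)\mathbf 1\{S(x)\le\rho\}\big]\le M,\qquad\mathbb E_0\big[|L(x)-\tilde L(x)|\,\mathbf 1\{S(x)\le\rho\}\big]\le M\sqrt\theta.\tag{6}$$

**Step 6: Conclusion.** Let $\hat K'$ be $\hat K$ with the rows and columns of all $x$ with $S(x)>\rho$ set to zero. For $\mu=P-U$, put $\mu_z(x)=\mu(x)\mathbf 1\{S(x)\le\rho\}$, so that $\hat K'[\mu]=\hat K[\mu_z]$. Take $\tau=\eta/(2n)$.

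For an event $A\subseteq\{\hat K'[\mu]\le\tau^2\}$, we have $\sum_x\mu(x)W_x(A)=\mathbb E_0[\mathbf 1_A\,\mu L]$. Split
$$\mu L=\mu_z\tilde L+\mu_z(L-\tilde L)+(\mu-\mu_z)L .$$
By (3), (6) and Theorem 1,
$$\Big|\sum_x\mu(x)W_x(A)\Big|\le\tau+2M\sqrt\theta+2\max_xW_x(S(x)>\rho)\le\frac\eta{2n}+O(n^{-2}+\delta).$$
This is at most $\eta/n$ when $n$ is large and $c'$ is small. Lemma A.1, applied to $\hat K'$, gives $B=2n\sqrt M/\eta$. ∎

### A.4 Proof of Theorem 3

Let $\Lambda$ be a sufficiently large constant power of $N$. A degree $D$ and a threshold $\tau\le1/\Lambda$ are chosen below.

**The test.** For each epoch $t$, position $j$ and client $i$, let $p_{t,j,i}(x)$ be the density of the observed message $z_{t,j}$ when it is sent by client $i$ with record $x$. There are at most $N^2$ such functions, and the transcript determines them.

Given $U$, let $Z$ be the set of $x$ such that $p(x)>\Lambda\,\mathbb E_Up$ for one of these functions $p$. By Markov's inequality, $U(Z)\le N^2/\Lambda$. Outside $Z$, the normalized functions $p/(\Lambda\mathbb E_Up)$ take values in $[0,1]$, with the convention $0/0=0$.

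Let $\mathcal F$ consist of all products of $\mathbf 1_{Z^c}$ with at most $D$ normalized functions, repetitions allowed. Put $\hat K=\sum_{f\in\mathcal F}ff^\top$, so that $\hat K(x,x)\le(N^2+1)^D$. On the event $G=\{\hat K[\mu]\le\tau^2\}$, we have $|\mu f|\le\tau$ for all $f\in\mathcal F$. In particular, $P(Z)\le U(Z)+\tau$.

**Polynomials of the epoch likelihoods.** Fix a client $i$ and the other records. Let $\ell_t(x)$ be the likelihood ratio of $W_x$ to $W_0$ for epoch $t$, given the earlier epochs, and put $L=\prod_t\ell_t$.

Because clients are memoryless, the likelihood of an epoch is an average over permutations of products of message densities. Expanding it by the position of client $i$ shows that $\ell_t$ is a nonnegative linear combination of the functions $p_{t,j,i}$.

Let $E$ be the event that $\sum_xU(x)\ell_t(x)\le\Lambda$ for all $t$. Markov's inequality gives $W_0(E^c)\le T/\Lambda$. On $E$ and outside $Z$, each $\ell_t$ is a nonnegative combination of normalized functions with total weight at most $\Lambda^2$.

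Let $\Pi$ be a polynomial of degree at most $D$ in $\ell_1,\dots,\ell_T$, and let $\|\Pi\|_1$ be the sum of the absolute values of its coefficients. On $G\cap E$,
$$|\Pi(x)|\le\|\Pi\|_1\Lambda^{2D}\ \text{ for }x\notin Z,\qquad|\mu(\mathbf 1_{Z^c}\Pi)|\le\|\Pi\|_1\Lambda^{2D}\tau.\tag{7}$$

Let $\mathcal E_x=G\cap(E^c\cup\{x\in Z\})$. The bounds above give $\sum_x|\mu(x)|W_0(\mathcal E_x)\le5N^2/\Lambda$. In part 1 of the theorem we have $\mathbb E_0L(x)^2\le N$ and use Cauchy–Schwarz. In part 2 we use DP. In both cases, for $\Lambda$ large enough,
$$\sum_x|\mu(x)|W_x(\mathcal E_x)\le\frac\eta{4n}.\tag{8}$$

It remains to find $\Pi$ such that, for every $x$ and every event $A\subseteq G$,
$$\big|W_x(A\setminus\mathcal E_x)-\mathbb E_0[\mathbf 1_{A\setminus\mathcal E_x}\Pi(x)]\big|\le\frac\eta{4n}.\tag{9}$$
Take $\tau=\eta/(4n\Lambda^{2D}\max(\|\Pi\|_1,1))$. Then (7), (8) and (9) give $|\sum_x\mu(x)W_x(A)|\le\eta/n$, and Lemma A.1 gives $B=(N^2+1)^{D/2}/\tau$.

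**Part 1.** Here $W_x$ is absolutely continuous with respect to $W_0$. The variables $v_t=\ell_t(x)-1$ are martingale differences, with conditional variances at most $\chi_t=e^{\rho_t}-1$. Let $\Pi=\sum_{|I|\le D}\prod_{t\in I}v_t$, where $I$ ranges over subsets of $[T]$.

Define $Y_t^{(r)}=\sum_{I\subseteq[t],\,|I|\ge r}\prod_{l\in I}v_l$. Then $Y_t^{(r)}=Y_{t-1}^{(r)}+v_tY_{t-1}^{(r-1)}$, and the two terms are orthogonal. Induction on $t$ gives
$$\mathbb E_0(L-\Pi)^2\le\sum_{|I|>D}\prod_{t\in I}\chi_t\le2^{-D}\prod_t(1+2\chi_t)\le2^{-D}N^2 .$$
So (9) holds with $D=O(\log N)$. Since $\|\Pi\|_1\le(2T+1)^D$, we obtain $B=\exp(O(\log^2N))$.

**Part 2.** Outside the event of Fact A.1, every $\ell_t(x)$ lies in $[e^{-4\epsilon},e^{4\epsilon}]$, and $|\log L(x)|\le2\epsilon$. In the identity $L=\exp(\sum_t\log\ell_t)$, replace $\log$ by its Taylor polynomial at $e^{4\epsilon}$, and $\exp$ by its Taylor polynomial at $0$. Both converge at least geometrically on the relevant intervals. So degrees $O(\log N)$ give a polynomial $\Pi$ with $|L-\Pi|\le\eta/(8n)$ outside that event. It has $D=O(\log^2N)$ and $\|\Pi\|_1=\exp(O(\log^2N))$.

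The event of Fact A.1 has probability $O(\delta)$ under both laws, and it includes the part of $W_x$ that is singular to $W_0$. By (7), it contributes at most $\delta\exp(O(\log^3N))$ to the left side of (9). So (9) holds when $C'$ is large, and $B=\exp(O(\log^3N))$. ∎

### A.5 Proof of Theorem 4

We use the clients as one-bit cells. Idle clients send a blank symbol. The randomizers ignore positions, so an epoch reveals only the multiset of its messages. While sending a blank, a cell can load a fresh coin, load a bit of its own record, or add a public bit modulo 2. We need three further operations.

1. *A shared bit.* Cells $0,1,2$ draw and store bits $b_0,b_1,b_2$, and cell $j$ sends $j+b_j \bmod 3$. They repeat until the multiset is $\{0,1,2\}$, which happens exactly when the three bits are equal. The common bit is uniform and independent of the transcript.

2. *A table.* Four cells, indexed by $\{0,1\}^2$, draw, store and send bits $y_{00},y_{01},y_{10},y_{11}$. They repeat until exactly one bit is $1$. Its index $(a,a')$ is uniform and independent of the transcript.

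3. *Opening the XOR of two or three cells.* For each consecutive pair of these cells, both draw a fresh bit, send it and add it to their memory. They repeat until the two bits differ. Afterwards the XOR of all the memories has changed by a public amount, and the memories are uniform given that XOR and the transcript. The cells then announce their memories. This reveals the original XOR and nothing else, and it erases the cells.

To *copy* a secret bit $w$, create a shared bit $b$ and open $w\oplus b$ using one of its three cells. The other two cells add the opened value, and both then hold $w$.

To compute $w\wedge w'$, create a table. Using copies of its cells, open
$$w\oplus y_{10}\oplus y_{11}=w\oplus a\qquad\text{and}\qquad w'\oplus y_{01}\oplus y_{11}=w'\oplus a' .$$
The table cell with the public index $(w\oplus a\oplus1,\ w'\oplus a'\oplus1)$ holds $w\wedge w'$.

Negation is local. We can therefore evaluate the circuit with $O(1)$ fresh cells and operations per wire, and then announce its output bits one per epoch.

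Every value opened before the output is masked by a fresh uniform bit. Hence that part of the transcript is independent of the records and of the circuit's coins. Each of the $O(s)$ repetition loops succeeds with probability at least $1/4$ per trial. We halt the process if any loop exceeds $O(k+\log s)$ trials, which happens with total probability at most $2^{-k}$. ∎
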